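# Concentration of the False Discovery Proportion Under Arbitrary Covariance Dependence When Causal Variants Are Randomly Located

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation among test statistics can make the false discovery proportion (FDP) highly variable, and genome-wide association studies are a standard motivation for correcting it. In such studies, however, the signals spread through the same correlation matrix as the noise. We prove that this stabilizes the FDP. Suppose the noise is Gaussian, and a diverging number of causal effects have random positions and signs and reach the usual detection threshold. Then, for every correlation matrix, the realized FDP of the unmodified Benjamini–Hochberg procedure at level $\alpha$ is $\alpha\pi_0+o_P(1)$, where $\pi_0$ is the proportion of marginal nulls. With sign errors included, it is at most $\alpha+o_P(1)$. The number of such effects may grow arbitrarily slowly relative to the number of tests. The result extends to Gaussian random designs. For independent effects with no atom other than zero, we also bound the error at a fixed threshold, at the independent-test rate up to a logarithm.

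## 1 Introduction

Large scale multiple testing is routine in genetics, imaging and finance. In a genome-wide association study, one statistic is computed for each of a very large number of SNPs, and linkage disequilibrium makes these statistics strongly and irregularly correlated.

The usual error criterion is the false discovery rate (FDR) of Benjamini & Hochberg (1995). It is the expectation of the false discovery proportion (FDP), the fraction of rejections that are mistaken. An investigator has only one data set, so the realized FDP is of more direct interest.

Under independence or weak dependence, the FDP of the Benjamini–Hochberg (BH) procedure settles near its mean (Storey, Taylor & Siegmund 2004; Liu & Shao 2014). Under strong dependence it need not (Owen 2005; Efron 2007; Schwartzman & Lin 2011; Sun 2026). Even the mean, which is controlled under positive regression dependence (Benjamini & Yekutieli 2001), can exceed the nominal level $\alpha$ for two-sided Gaussian tests (Dobriban 2026), and by an unbounded factor (Lei 2026). For arbitrary Gaussian correlation, Wei (2026) proved $P(\mathrm{FDP}\ge x)\le e\alpha/x$. This bounds the tail but does not give concentration.

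Han, Gu & Fan (2010), whose work is our starting point, approximated the FDP under an arbitrary known covariance matrix by a function of its principal factors, and then estimated those factors. See also Fan, Han & Gu (2012) and Fan & Han (2017). They derived the model $Z\sim N(\mu,\Sigma)$ from marginal regression in association studies, and afterwards treated $\mu$ as a sparse vector unrelated to $\Sigma$.

In this paper we keep the relation $\mu=\Sigma\beta$ that a linear model imposes. We show that if a diverging number of the effects in $\beta$ are detectable, randomly placed and randomly signed, then the FDP of BH has the same limit as under independence. Nothing is assumed about $\Sigma$, and it need not be known. To our knowledge, all earlier concentration results for this procedure restrict the dependence.

Section 2 sets up the model. Sections 3 and 4 state the results and their consequences for error control, and Section 5 discusses their limits. The Appendix contains the proofs.

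## 2 Motivation of the Study

Let $G$ be an $n\times p$ genotype matrix with centered columns of unit length. Let $Y=G\gamma+e$ with $e\sim N(0,\sigma^2I_n)$. Given $G$ and $\gamma$, the standardized marginal regression coefficients $Z=G^TY/\sigma$ satisfy
$$Z=\mu+X,\qquad X\sim N(0,\Sigma),\tag{1}$$
where $\Sigma=G^TG$, $\mu=\Sigma\beta$ and $\beta=\gamma/\sigma$. We test $H_{0j}:\mu_j=0$ for $j=1,\dots,p$.

Let $u_k$ be the $k$th column of $\Sigma$. A causal effect at SNP $k$ moves $Z$ along $u_k$. Conditioning on a large value of the noise $X_k$ also moves $Z$ along $u_k$. Clusters of false discoveries therefore have the same shapes as clusters of true ones.

From now on, $\Sigma$ in (1) is any correlation matrix, possibly singular. The noise $X$ is independent of all variables defining $\mu$. Fix $\alpha\in(0,1)$ and consider two conditions.

**(C1)** The mean is $\mu=\mu^0+\sum_{l=1}^s\xi_lb_lu_{k_l}$. Here $(k_1,\dots,k_s)$ is a uniform sample without replacement from $\{1,\dots,p\}$. The $\xi_l$ are independent fair signs, independent of $(\mu^0,(b_l,k_l)_{l\le s})$.

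**(C2)** Every $b_l\ge b:=\sqrt{2\log\{6p/(\alpha s)\}}$.

The vector $\mu^0\in\mathbb R^p$ is arbitrary, and both $\mu^0$ and the sizes $b_l$ may depend on the positions. Thus $\mu^0$ can hold any number of weak, dense or nonrandomly placed effects. For instance, both conditions hold for $\mu=\Sigma\beta$ if the law of $\beta$ is invariant under permutations and sign changes, and at least $s$ entries have size at least $b$. To first order, $b$ is the BH cutoff for $s$ signals among $p$ independent tests.

## 3 Behavior of the False Discovery Proportion

Write $\bar\Phi=1-\Phi$, $P_j=2\bar\Phi(|Z_j|)$, $z(t)=\bar\Phi^{-1}(t/2)$ and $p_0=\#\{j:\mu_j=0\}$. Define
$$\begin{aligned}
R(t)&=\#\{j:P_j\le t\}, & V(t)&=\#\{j:P_j\le t,\ \mu_j=0\},\\
N(t)&=\#\{j:|X_j|\ge z(t)\}, & V^\pm(t)&=\#\{j:P_j\le t,\ \mu_jZ_j\le0\}.
\end{aligned}$$
Then $V\le V^\pm\le N$ and $\mathrm{FDP}(t)=V(t)/\{R(t)\vee1\}$. The count $V^\pm$ includes discoveries with the wrong sign. It remains meaningful when $\Sigma$ has no zeros and exact nulls are absent.

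The BH threshold is $\hat t=\max\{t\in[0,1]:pt\le\alpha R(t)\}$, and it satisfies $p\hat t=\alpha R(\hat t)$. Unless stated otherwise, limits are taken as $s\to\infty$, while $p\ge s$, $\Sigma$ and the law of $\mu$ vary arbitrarily.

### 3.1 Approximation of FDP

**Theorem 1.** *Assume (1), (C1) and (C2), and let $s\to\infty$. Then $P\{R(\hat t)\ge s/3\}\to1$, and*
$$\sup_{\hat t\le t\le1}\frac{|V(t)-p_0t|}{pt}=o_P(1),\qquad \sup_{\hat t\le t\le1}\frac{V^\pm(t)}{pt}\le1+o_P(1).\tag{2}$$
*If also $R(\hat t)/p\to0$ in probability, then*
$$\sup_{\hat t\le t\le1}\Big|\frac{N(t)}{pt}-1\Big|=o_P(1).\tag{3}$$

Since the sequence of models is arbitrary, the convergence in (2) is uniform in $p$, $\Sigma$ and $\mu^0$. It covers thresholds that tend to zero at any rate, as well as thresholds bounded away from zero.

**Example 1: [Blocks]** Let $\Sigma$ consist of independent blocks of $m$ perfectly correlated SNPs, with $sm\ll p$ and $\mu^0=0$. One null block produces $m$ false discoveries at once. But each detected causal variant produces $m$ true ones. Any single block therefore carries a share of order $1/s$ of the discoveries, however large $m$ is.

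**Example 2: [Failure without the assumptions]** In each case below, $\mathrm{FDP}(\hat t)\ge1/2-o(1)$ with probability bounded away from zero. Take $\mu^0=0$ and $p/s\to\infty$.

(i) *Bounded $s$.* Let $\Sigma=I$. The number of null $P$-values below $\alpha/p$ is asymptotically Poisson with mean $\alpha$. It is at least $s$ with positive limiting probability, and all these nulls are rejected. Compare Liu & Shao (2014).

(ii) *Nonrandom positions.* Use Example 1 with $m=s$, and put all effects in the first block. With probability tending to $1-e^{-\alpha}$, another block has $P$-value at most $\alpha s/p$ and is rejected.

(iii) *Signals that do not propagate.* Use the same $\Sigma$ and random positions, but let $\mu=\beta$ have only $s$ nonzero entries. With probability tending to $1-e^{-\alpha/2}$, the noise in some block exceeds $z(\alpha s/2p)$ in size. The first such block contains $s-o_P(s)$ nulls, and all of them are rejected.

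### 3.2 Estimating FDP

The next result gives a rate at a fixed threshold. It also allows the effects to lie below that threshold.

**Theorem 2.** *In (1), let $p\ge2$ and $\mu=\Sigma\beta$. Suppose the $\beta_k$ are independent and have no atom other than zero. Suppose that for some $s,b_0>0$ and every $k$,*
$$\min\{P(\beta_k\ge b_0),P(\beta_k\le-b_0)\}\ge s/(2p).$$
*For $t\in(0,1]$, put $D=s\bar\Phi(z(t)-b_0)$. Then, for an absolute constant $C$,*
$$E\Big[\frac{V(t)-p_0t}{pt+R(t)}\Big]^2\le\frac{C\log p}{D}.$$

Here $D$ is a lower bound for the expected number of causal variants that would be significant in isolation. When $pt/R(t)=O_P(1)$, the formula $p_0t/R(t)$ underlying Storey (2002) approximates $\mathrm{FDP}(t)$ with error $O_P(\sqrt{\log p/D})$.

Only the logarithm can be improved. Indeed, take $\Sigma=I$, $t=P(\beta_k\neq0)=s/p\to0$ and $b_0\ge z(t)$. Binomial fluctuation then gives an error of order $s^{-1/2}$.

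### 3.3 Asymptotic Justification

Theorem 1 rests on two propositions. Let $\Psi(x)=-\log\{2\bar\Phi(|x|)\}$, and define
$$Q(t)=\sup_{t\le t'\le1}\frac{R(t')}{pt'},\qquad H_t(x)=\frac1{pt}\sum_{j=1}^p\{\Psi(x_j)+\log t\}_+ .$$
The ratio $Q(t)$ measures the observed excess of discoveries. The score $H_t$, which we take from Wei (2026), is even and convex in $x$. We abbreviate $H_t(X)$ to $H_t$. It is a smoothed version of $N(t)/(pt)$ and has mean one.

**Proposition 1.** *Assume (1), (C1) and (C2), and let $s\to\infty$. Let $t\to0$ be deterministic with $z(t)\le b$. If $\liminf P\{Q(t)\le L\}>0$ for some constant $L$, then $E|H_t-1|\to0$.*

Thus, at such a threshold, either the noise count is stable or the discoveries far outnumber $pt$. In the second case BH moves to a larger threshold.

**Proposition 2.** *Consider any sequence of correlation matrices, $X\sim N(0,\Sigma)$, and $t_*\in(0,1/2]$ with $E|H_{t_*}-1|\to0$. For any deterministic index sets $A$, let $N_A(t)=\#\{j\in A:|X_j|\ge z(t)\}$. Then*
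$$\sup_{2t_*\le t\le1}\frac{|N_A(t)-|A|t|}{pt}=o_P(1).$$

Stability at one threshold therefore implies stability at all milder thresholds simultaneously. This is why $\log p$ does not appear in Theorem 1.

### 3.4 Relation with Other Methods

The approximation of Han, Gu & Fan (2010) is conditional on $\mu$, and Theorem 1 does not contradict it. Under (C1), a factor that loads on many SNPs also carries many causal effects, so those SNPs tend not to be null. Their simulations place the signal on a few coordinates of $\mu$, as in Example 2(iii). Factor adjustment remains relevant in problems of that kind, such as differential expression.

Sabatti, Service & Freimer (2003) reported good average behavior of BH in simulated association screens. That marginal signal accumulates with linkage disequilibrium is the basis of LD score regression (Bulik-Sullivan et al. 2015).

Our proofs use the size-bias coupling of the Stein–Chen method (Chen 1975). In Proposition 2, the monotonicity and the stopping argument for the upper bound are due to Wei (2026). The new part is the uniform lower bound, which is needed to pass from $H_t$ to $N(t)$ without losing a factor $e$.

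## 4 Control of FDP and FDR

**Corollary 1.** *Assume (1), (C1) and (C2), and let $s\to\infty$.*

*(a) For BH, $\mathrm{FDP}(\hat t)=\alpha p_0/p+o_P(1)$ and $V^\pm(\hat t)/R(\hat t)\le\alpha+o_P(1)$. In particular, $\limsup\mathrm{FDR}\le\alpha$.*

*(b) Let $\hat\pi_0$ be Storey's estimate $2\#\{j:P_j>1/2\}/p$, truncated to $[\alpha,1]$. Then BH at level $\alpha/\hat\pi_0$ has $\mathrm{FDP}\le\alpha+o_P(1)$.*

*(c) If $R(\hat t)/p\to0$ in probability, then among all $p$ intervals $Z_j\pm z(\hat t)$, the number that miss $\mu_j$ is $\{\alpha+o_P(1)\}R(\hat t)$.*

Part (c) controls the realized false coverage proportion of the intervals of Benjamini & Yekutieli (2005).

The hypotheses of scientific interest concern population associations. The next theorem treats them for a Gaussian design with unknown $\Sigma$ and $\sigma$.

**Theorem 3.** *Given $\gamma$, let $g_1,\dots,g_n$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any correlation matrix. Let $Y_i=g_i^T\gamma+e_i$, with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Put*
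$$Z=\sum_i g_iY_i/\|Y\|_2,\qquad \mu=\sqrt n\,\Sigma\gamma.$$
*Suppose $\mu$ satisfies (C1), and (C2) with $\alpha/3$ in place of $\alpha$. Suppose also that $n,s\to\infty$, and that $v=\gamma^T\Sigma\gamma+\sigma^2$ satisfies $P(v\le v_0)\to1$ for a constant $v_0<1$. Then (2) and Corollary 1(a) hold.*

The statistic $Z$ does not depend on the scale of $Y$. The condition on $v$ fixes the unit in which the effects in (C2) are measured.

## 5 Discussion

We have shown that, in marginal association testing with Gaussian noise, a diverging number of detectable effects with random positions and signs makes the FDP concentrate under every correlation matrix.

The results count SNPs with no marginal association or with the wrong sign. They do not concern causal variants, or loci formed after clumping, for which the error rate can be larger (Brzyski et al. 2017). Theorem 1 gives no rate, and Theorem 2 gives one only for exact nulls at a fixed threshold. The optimal rate for sign errors and the extension to non-Gaussian random designs remain open.

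## 6 Appendix

Throughout, $\zeta$ is standard normal with density $\phi$. The function $\Psi$ is even and convex, $\Psi(\zeta)$ is standard exponential, and $x\le\Psi'(x)\le x+1$ for $x>0$.

The vector $X^k=X-X_ku_k$ is independent of $X_k$. Hence, for $g\ge0$ with $0<Eg(\zeta)<\infty$ and bounded $G$,
$$E\Big[\frac1p\sum_jg(X_j)\,G(X)\Big]=Eg(\zeta)\cdot E\,G(X^k+yu_k),\tag{4}$$
where $k$ is uniform, $y$ has density proportional to $g\phi$, and $X,k,y$ are independent.

We use three known results.

**Lemma 1.** *(a) (Prékopa 1973.) Let $X'$ be a possibly degenerate Gaussian vector, $B$ a convex set and $H$ a convex function. Then $\nu\mapsto P(X'+\nu\in B)$ and $h\mapsto P\{H(X')\le h\}$ are log-concave.*

*(b) (Kleitman 1970; Bollobás 1986, §4.) Let $K$ be a symmetric convex set, $v_1,\dots,v_n\notin K$, and $\xi_i$ independent fair signs. Then $P(x+\sum_i\xi_iv_i\in K)\le n^{-1/2}$ for every $x$. In particular, for real $v_i$ with $|v_i|\ge\gamma>0$,*
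$$P\Big(\Big|x+\sum_i\xi_iv_i\Big|\le M\Big)\le(1+2M/\gamma)\,n^{-1/2}.$$

*(c) (Gebelein 1941.) The correlation between a square-integrable function of $X_j$ and one of $X_k$ is at most $|\Sigma_{jk}|$ in size.*

Part (b) is usually stated for the unit ball of a norm. To obtain the form above, replace $K$ by a small neighborhood of the symmetric convex hull of those points $x+\sum_i\xi_iv_i$ that lie in $K$.

**Proof of Proposition 1:** Write $\tau=z(t)$, so that $\tau\to\infty$ and $\tau\le b$.

*Step 1: reduction to a few effects and no background.* For $\theta\in\{\tau/2,\tau\}$, put $t_\theta=2\bar\Phi(\theta)$ and
$$f_\theta(x)=e^{-4\theta(\theta-|x|)_+},\qquad T_\theta(x)=\frac1{pt_\theta}\sum_jf_\theta(x_j).$$
For $a\ge0$, the bound on $\Psi'$ gives $\#\{j:|Z_j|\ge\theta-a\}\le Q(t)\,pt_\theta e^{2\theta a}$. Integrating against $4\theta e^{-4\theta a}\,da$ gives $T_\theta(Z)\le2Q(t)$. So there is a constant $\kappa>0$ such that, eventually, $Ee^{-T_\theta(Z)}\ge3\kappa$.

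Take independent standard exponentials $E_j$, and define the random box
$$B=\{x:f_\theta(x_j)\le pt_\theta E_j\text{ for all }j\}.$$
It is symmetric and convex, and $P(x\in B)=e^{-T_\theta(x)}$. Let
$$K_B=\{\nu:P(X+\nu\in B\mid B)\ge\kappa\}.$$
This set is symmetric, and it is convex by Lemma 1(a). Since $P(Z\in B)\ge3\kappa$, we have $P(\mu\in K_B)\ge2\kappa$. Call $B$ *good* if $P(\mu\in K_B\mid B)\ge\kappa$. Then $P(B\text{ good})\ge\kappa$.

Let $\nu_r=\tau\sum_{l\le r}\xi'_lu_{k'_l}$, with fresh independent fair signs and independent uniform sites. We claim that, for each fixed $r$,
$$P(B\text{ good},\ \nu_r\notin K_B)\to0.\tag{5}$$
For $r=0$ this holds because a nonempty $K_B$ contains $0$.

For $r\ge1$, fix $B$ and call $(j_1,\dots,j_r)$ *bad* if $\sum_l[-b,b]u_{j_l}\not\subset K_B$. Suppose an independent uniform $r$-tuple is bad with probability at least $\gamma>0$. Divide the first $Jr$ effects in (C1) into $J$ groups of size $r$, with $J$ fixed. Their positions are within total variation distance $(Jr)^2/p\to0$ of independent ones.

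If a group has bad positions, then by convexity and $b_l\ge b$, some choice of its signs puts its sum $\sum\xi_lb_lu_{k_l}$ outside $K_B$. Up to an error $o(1)$, the number of group sums outside $K_B$ therefore dominates a $\mathrm{Bin}(J,\gamma2^{-r})$ variable. Condition on everything except the overall sign of each group, and apply Lemma 1(b). For every $n$,
$$P(\mu\in K_B\mid B)\le n^{-1/2}+P\{\mathrm{Bin}(J,\gamma2^{-r})<n\}+o(1),$$
uniformly in such $B$. Choosing $n$ and then $J$ large makes this less than $\kappa$. So, uniformly over good $B$, a random tuple is bad with probability $o(1)$. As $\tau\le b$, this proves (5).

*Step 2: most correlations are $o(\tau^{-2})$.* Put $w_{jk}=\min(1,\tau^2|\Sigma_{jk}|)$ and $\bar w=p^{-2}\sum_{j,k}w_{jk}$. We show that $\bar w\to0$.

Use $\theta=\tau/2$. Fix $r$ and $M$, let $\nu=\nu_r$, and let $j$ be an independent uniform site. Let $\mathcal A$ be the event that $B$ is good and both $\nu\pm\tau u_j$ lie in $K_B$. By (5) with $r+1$, we have $P(B\text{ good},\mathcal A^c)\to0$.

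Given $(B,\nu,j)$, the function $\rho(y)=P(\nu+X^j+yu_j\in B)$ is log-concave. On $\mathcal A$ we have $E\rho(\zeta\pm\tau)\ge\kappa$. Since $P(|\zeta|>\tau/2)\to0$, the function $\rho$ reaches $\kappa/2$ both on $[\theta,\infty)$ and on $(-\infty,-\theta]$. Hence $\rho\ge\kappa/2$ on $[-\theta,\theta]$.

Suppose in addition that $|\nu_j|\ge M/\theta$. Integrating over $y\in\operatorname{sgn}(\nu_j)[\theta-M/\theta,\theta]$ gives
$$\int f_\theta(y+\nu_j)\rho(y)\phi(y)\,dy\ge\frac\kappa2\cdot\frac M\theta\,\phi(\theta)\ge\frac{\kappa Mt_\theta}4.$$
The average of the left side over $(B,\nu,j)$ is $t_\theta E[T_\theta(X+\nu)e^{-T_\theta(X+\nu)}]\le t_\theta$. Because $B$ is independent of $(\nu,j)$, it follows that
$$P(\theta|\nu_j|\ge M)\le\frac4{\kappa^2M}+o(1).\tag{6}$$

Suppose $\bar w\ge3\gamma>0$ along a subsequence. Then at least $\gamma p$ sites $j$ have $\tau^2|\Sigma_{jk}|\ge\gamma$ for at least $\gamma p$ sites $k$. Take $M=16/(\kappa^2\gamma)$. By Lemma 1(b), for a large fixed $r$ each such $j$ has $P(\theta|\nu_j|\ge M)\ge1/2$. Then (6) gives $\gamma/2\le\gamma/4+o(1)$, a contradiction.

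*Step 3: one more cluster has a negligible effect.* Now use $\theta=\tau$ and write $f=f_\tau$. Let
$$\mathcal L=\Big\{j:\frac1p\sum_kw_{jk}\le\sqrt{\bar w}\Big\},\qquad T(x)=\frac1{pt}\sum_{j\in\mathcal L}f(x_j),\qquad a_r=Ee^{-T(X+\nu_r)}.$$
Then $|\mathcal L^c|\le\sqrt{\bar w}\,p$. By (5), $a_r\ge P(X+\nu_r\in B)\ge\kappa^2-o(1)$ for each fixed $r$.

Choose $m\to\infty$ so slowly that $m\bar w\to0$ and $\min_{r\le m}a_r\ge\kappa^2/2$. Then choose $r<m$ with $a_r-a_{r+1}\le1/m$. Put $\nu=\nu_r$ and $Y=X+\nu$.

Let $k$ be an independent uniform site and $Y(y)=\nu+X^k+yu_k$, so that $Y=Y(X_k)$. Split $T(Y(y))=F(y)+S(y)$, where $F$ collects the terms with $w_{jk}<1$ and $S$ those with $w_{jk}=1$. Put
$$\Lambda=\frac1{pt}\sum_{j\in\mathcal L}w_{jk}f(Y_j).$$
By the definition of $\mathcal L$,
$$E(\Lambda\mid Y)\le\sqrt{\bar w}\,T(Y).\tag{7}$$

We may restrict to the event $|X_k|\le\tau$, whose probability tends to one. If $|y|\le2\tau$ and $w_{jk}<1$, then
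$$|Y_j(y)-Y_j|\le3w_{jk}/\tau,\tag{8}$$
and so $|f(Y_j(y))-f(Y_j)|\le e^{12}w_{jk}f(Y_j)$. Consequently $|F(y)-T(Y)|\le e^{12}\Lambda$. By (7), $\Lambda/T(Y)=o_P(1)$, and therefore
$$\sup_{|y|\le2\tau}\big|e^{-F(y)}-e^{-T(Y)}\big|=o_P(1).\tag{9}$$

For an independent fair sign $\xi$, the vector $Y(X_k+\xi\tau)$ has the law of $X+\nu_{r+1}$. By (9),
$$E\big[e^{-F(0)}\{1-e^{-S(X_k+\xi\tau)}\}\big]=a_r-a_{r+1}+o(1)\le o(1).$$
The variable $X_k+\xi\tau$ is independent of the functions $F$ and $S$. Its density is at least $\phi(2)/2$ on $\pm[\tau+1,\tau+2]$.

Since $f(x)$ increases with $|x|$, every $y'\ge\tau+1$ satisfies
$$S^*:=\sup_{|y|\le\tau+1}S(y)\le S(y')+S(-y').$$
Averaging over $y'\in[\tau+1,\tau+2]$ and using (9) again, we obtain
$$E\big[e^{-T(Y)}\min(1,S^*)\big]\to0.\tag{10}$$

*Step 4: $H_t$ is near one with probability bounded below.* Fix $M$, and put
$$g(x)=\min\{M,(\Psi(x)+\log t)_+\},\qquad c=1-e^{-M}.$$
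Then $Eg(\zeta)=ct$. The function $g$ vanishes on $[-\tau,\tau]$ and is eventually $2\tau$-Lipschitz.

Let $\mathcal G=\{j\in\mathcal L:|\nu_j|\le1/\tau\}$ and $W(x)=(pt)^{-1}\sum_{j\in\mathcal G}g(x_j)$. Since $\min(1,\tau|\nu_j|)\le\sum_{l\le r}w_{jk'_l}$, we have $E|\mathcal G^c|/p\le\sqrt{\bar w}+m\bar w\to0$.

Let $|y|\le\tau+1$ and $j\in\mathcal G$, and pass from $X$ to $X^k+yu_k$. If $w_{jk}<1$, then by (8) the value of $g$ at coordinate $j$ changes by at most $6w_{jk}$. It changes only if $|Y_j|\ge\tau-4/\tau$, in which case $f(Y_j)\ge e^{-16}$. If $w_{jk}=1$, we use $g(x)\le Me^4f(x+\nu_j)$ at both points. Together these give, for a constant $C_M$,
$$|W(X^k+yu_k)-W(X)|\le C_M(\Lambda+S^*).\tag{11}$$

Let $\chi$ denote truncation to $[-1,1]$. Conditionally on $\nu$, apply (4) with this $g$ and
$$G(x)=\chi(W(x)-c)\,e^{-T(x+\nu)}.$$
The variable $y$ in (4) satisfies $P(|y|>\tau+1)\le Me^{-\tau}/c\to0$. By (7), (9), (10) and (11),
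$$E|G(X^k+yu_k)-G(X)|\to0.$$
The sites outside $\mathcal G$ contribute $o(t)$ to the left side of (4). Dividing (4) by $t$, we conclude that
$$E\big[(W(X)-c)\,\chi(W(X)-c)\,e^{-T(Y)}\big]\to0.$$
The integrand is nonnegative. So, for each $\delta>0$,
$$P\{|W(X)-c|<\delta/3\}\ge a_r-o(1)\ge\kappa^2/2-o(1).$$
Moreover, $H_t-W(X)$ is nonnegative with mean at most $e^{-M}+o(1)$. Taking $e^{-M}\le\delta\kappa^2/24$ gives, eventually,
$$P(|H_t-1|<\delta)\ge\kappa':=\kappa^2/4.\tag{12}$$

*Step 5: a zero-one law.* By Lemma 1(a), $\Pi(h)=P(H_t\le h)$ is log-concave. By (12), $\Pi(1-\delta)\le(1-\kappa')\Pi(1+\delta)$. Hence $\Pi(1+\delta-2n\delta)\le(1-\kappa')^n$ for all $n\ge0$. Since $EH_t=1$,
$$E|H_t-1|=2\int_{-\infty}^1\Pi(h)\,dh\le4\delta/\kappa'.$$
The constant $\kappa'$ does not depend on $\delta$, so the proposition follows. $\square$

**Proof of Proposition 2:** Let $\Delta=E|H_{t_*}-1|$. Take independently a uniform site $k$, a fair sign $\xi$, and $\Gamma$ with density $we^{-w}$ on $(0,\infty)$. Put $X(y)=X^k+\xi yu_k$ and $y_t=z(te^{-\Gamma})$. Then (4) reads
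$$E[H_tG(X)]=E\,G(X(y_t)).\tag{13}$$

*Step 1: upper bound.* This step follows Wei (2026). For a symmetric convex set $K$, the function $y\mapsto P(X^j+yu_j\in K)$ is even and log-concave, hence nonincreasing in $|y|$. By (13), $E[H_t1_K(X)]$ is nondecreasing in $t$. Taking $K=\{H_t\le1\}$ shows that
$$E|H_t-1|\le\Delta\qquad\text{for } t\ge t_*.\tag{14}$$

Let $1/\varepsilon$ be a positive integer. On a grid $t_1>\dots>t_n=t_*$, stop at the first $i$ with $H_{t_i}>1+\varepsilon$, or at $n$ if there is none. The event of not yet having stopped is a symmetric convex set. So the stopped score has mean at most $1=EH_{t_*}$.

If $\mathcal C$ is the event of a crossing, this gives $(1+\varepsilon)P(\mathcal C)\le E[H_{t_*}1_{\mathcal C}]$. Refining the grid and using continuity in $t$,
$$P\Big(\sup_{t\ge t_*}H_t>1+\varepsilon\Big)\le\Delta/\varepsilon.\tag{15}$$

*Step 2: lower bound.* Divide $[t_*,1]$ into $1/\varepsilon$ intervals, on each of which $z(t)$ varies by $\varepsilon z(t_*)$. Take a grid $t_1>\dots>t_n$ in one interval. Put $M_0=0$ and
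$$M_i(x)=\max_{l\le i}\{1+\varepsilon-H_{t_l}(x)\}_+\in[0,2].$$
Whenever $M_i>M_{i-1}$, we have $H_{t_i}=1+\varepsilon-M_i$. Therefore
$$\sum_i(M_i-M_{i-1})H_{t_i}\le(1+\varepsilon)M_n-M_n^2/2.\tag{16}$$
Write $y_i=y_{t_i}$, $y_*=y_{t_*}$ and $M_i[y]=M_i(X(y))$. By (13), the left side of (16) has mean $E\sum_i(M_i[y_i]-M_{i-1}[y_i])$. Every term of this sum is nonnegative.

Let $\mathcal B$ be the event that $H_t(X(-y_*))\le1+\varepsilon$ for all $t\ge t_*$. Since $X(-y_*)$ and $X(y_*)$ have the same law, (13) and (15) give $P(\mathcal B^c)\le\Delta/\varepsilon+\Delta$.

On $\mathcal B$, each function $y\mapsto1+\varepsilon-H_t(X(y))$ is concave and is nonnegative at $-y_*$. Hence $M_i[y]/(y_*+y)$ is nonincreasing for $y\ge0$. With the increasing sequence $c_i=y_*+y_i$, we get on $\mathcal B$
$$\sum_i(M_i[y_i]-M_{i-1}[y_i])\ge c_1\sum_i\frac{M_i[y_i]-M_{i-1}[y_i]}{c_i}\ge\frac{c_1}{c_n}M_n[y_n].$$
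The last step telescopes, because $M_{i-1}[y_i]/c_i\le M_{i-1}[y_{i-1}]/c_{i-1}$ for $i\ge2$.

The inverse of $\Psi$ on $[0,\infty)$ is concave, so $y_n-y_1\le z(t_n)-z(t_1)\le\varepsilon y_*$. Thus $c_1/c_n\ge1-\varepsilon$. Also $EM_n[y_n]\ge EM_n-2\Delta$, by (13) and (14). Taking expectations in (16) now gives
$$(1-\varepsilon)EM_n-O(\Delta/\varepsilon)\le(1+\varepsilon)EM_n-EM_n^2/2.$$
It follows that $EM_n^2\le16\varepsilon^2+O(\Delta/\varepsilon)$, with an absolute implied constant. Refine the grid and sum over the $1/\varepsilon$ intervals:
$$E\sup_{t\ge t_*}(1-H_t)_+^2\le16\varepsilon+O(\Delta/\varepsilon^2).$$
As $\varepsilon$ is arbitrary, this and (15) yield $\sup_{t\ge t_*}|H_t-1|=o_P(1)$.

*Step 3: counts.* We have $tH_t=\int_0^tN(u)/(pu)\,du$. For $1<c\le2$, monotonicity of $N$ gives
$$\frac{tH_t-(t/c)H_{t/c}}{\log c}\le\frac{N(t)}p\le\frac{ctH_{ct}-tH_t}{\log c}.$$
When $ct>1$, replace the upper bound by $N(t)/p\le ct$. Taking $c$ close to one proves the result for $A=\{1,\dots,p\}$.

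For general $A$, let $H^A$ be the score $H_{t_*}$ of the subvector $X_A$, and let $K=\{H^A\le1\}$. The probability $P(X\in K\mid X_j)$ is nonincreasing in $|X_j|$. So each summand of $H_{t_*}$ has nonpositive covariance with $1_K(X)$. Therefore
$$\frac{|A|}p\,E(1-H^A)_+\le E[(1-H_{t_*})1_K(X)]\le\Delta.$$
If $|A|\ge p/2$, apply the case already proved to $X_A$. Otherwise use $N_A=N-N_{A^c}$. $\square$

**Proof of Theorem 1:** Put $t_0=\alpha s/(3p)$. Since $2\bar\Phi(x)\le e^{-x^2/2}$, we have $z(t_0/2)\le b$.

*Step 1: the number of discoveries.* Condition on everything except the signs. Let $h_l\in\{\pm1\}$ be the sign of $Z_{k_l}-\xi_lb_l$, with $h_l=1$ at zero. It does not depend on $\xi_l$. If $\xi_l=h_l$, then $|Z_{k_l}|\ge b$. Hence $R(t_0)\ge(s+\sum_l\xi_lh_l)/2$.

Each $h_l$ is increasing or decreasing in each sign. Its Fourier–Walsh coefficients therefore satisfy
$$\sum_A|A|\hat h_l(A)^2=\sum_i|\hat h_l(\{i\})|\le\sqrt s$$
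(O'Donnell 2014, Chapter 2). By Parseval and Cauchy–Schwarz,
$$E\Big(\sum_l\xi_lh_l\Big)^2=\sum_A\Big\{\sum_{l\in A}\hat h_l(A\setminus\{l\})\Big\}^2\le\sum_l\sum_A(1+|A|)\hat h_l(A)^2\le s(1+\sqrt s).$$
So, with probability tending to one, $R(t_0)\ge s/3$ and hence $\hat t\ge t_0$.

*Step 2: fixed thresholds.* Let $q_j=2\bar\Phi(|\mu_j|)$. Given $\mu$, the $j$th summand of $V(t)$ or $V^\pm(t)$ is an indicator depending on $X_j$, with mean at most $\min(t,q_j)$. By Lemma 1(c), either count has conditional variance at most $\sum_j\sqrt{q_j}\sum_k|\Sigma_{jk}|$.

Fix $\gamma>0$. If $\sum_k|\Sigma_{jk}|\ge2\gamma p$, then at least $\gamma p$ sites have $|\Sigma_{jk}|\ge\gamma$. The number of $k_l$ among those sites tends to infinity in probability. Since $b>1$, Lemma 1(b) gives $|\mu_j|\to\infty$ in probability, uniformly over such $j$.

The expected conditional variance is thus at most $\{2\gamma+o(1)\}p^2$ for every $\gamma$. By monotonicity in $t$,
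$$\sup_t|V(t)-p_0t|=o_P(p),\qquad\sup_t\{V^\pm(t)-pt\}_+=o_P(p).\tag{17}$$

*Step 3: the BH threshold.* Suppose (2) fails. Then, along a subsequence, one of its bounds is violated by a fixed amount with probability at least $2\eta>0$. Let $t_1$ be an $\eta$-quantile of $\hat t$, so that
$$P(\hat t<t_1)\le\eta\le P(\hat t\le t_1).$$
By Step 1, eventually $t_1\ge t_0$. Pass to a further subsequence on which $t_1$ converges. For a contradiction, it suffices to prove (2) with the suprema taken over $[t_1,1]$.

If the limit of $t_1$ is positive, this follows from (17).

Suppose instead that $t_1\to0$. On $\{\hat t\le t_1\}$ we have $R(t)\le pt/\alpha$ for all $t\ge t_1$, and so $Q(t_1/2)\le2/\alpha$. Proposition 1 gives $E|H_{t_1/2}-1|\to0$. Proposition 2 then applies to every sequence of index sets, hence uniformly over index sets. In particular it applies to the null set, which is independent of $X$. This gives the first bound in (2). Taking all sites and using $V^\pm\le N$ gives the second.

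If $R(\hat t)/p\to0$ in probability, then every such quantile $t_1$ tends to zero. The same argument then proves (3). $\square$

**Proof of Theorem 2:** Write $\tau=z(t)$ and $I_j=1\{|Z_j|\ge\tau\}$. Write $j\sim k$ if $\Sigma_{jk}\ne0$. Let
$$m_j=\#\{k\sim j:\beta_k\ne0\},\qquad\mathcal L=\{j:Em_j\le\log p\}.$$
Because there are no nonzero atoms, almost surely $\mu_j=0$ if and only if $m_j=0$. So a site outside $\mathcal L$ is null with probability at most $1/p$. A site in $\mathcal L$ has at most $p\log p/s$ neighbors. If $\mathcal L$ is nonempty, then also
$$E\max_{j\in\mathcal L}m_j\le\log\sum_{j\in\mathcal L}Ee^{m_j}\le e\log p.\tag{18}$$

Put
$$U=\sum_{j\in\mathcal L:\,\mu_j=0}(I_j-t),\qquad T=pt+\sum_{j\in\mathcal L}I_j,\qquad S_k=\sum_{j\in\mathcal L:\,j\sim k}I_j.$$
The remainder $U'=V(t)-p_0t-U$ satisfies $E|U'|\le2t$ and $|U'|\le pt+R(t)$. Hence $E[U'/\{pt+R(t)\}]^2\le2/p\le2/D$. Since $T\le pt+R(t)$, it remains to bound $E(U/T)^2$.

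For each $k$, let $Z(y)=\mu-\beta_ku_k+X^k+yu_k$. This path is independent of $(\beta_k,X_k)$, and $Z=Z(\beta_k+X_k)$. Define $U(y)$, $T(y)$ and $S_k(y)$ by substituting $Z(y)$ for $Z$, keeping the null set fixed.

We have $|U|\le T$ and $T\ge pt$, and likewise at $y$. Only neighbors of $k$ move along the path. Therefore
$$\Big|\frac{U(y)}{T(y)^2}-\frac U{T^2}\Big|\le\frac2{pt}\min\Big\{1,\frac{|U(y)-U|+|T(y)-T|}T\Big\}\le\frac4{pt}\min\Big\{1,\frac{S_k+S_k(y)}T\Big\}.$$
Let $y$ be an independent standard normal conditioned on $|y|\ge\tau$. A null site $k$ has $\beta_k=0$, so
$$E[(I_k-t)U/T^2\mid\beta]=t\,E[U(y)/T(y)^2-U/T^2\mid\beta].$$
Summing over null $k\in\mathcal L$ gives
$$E(U/T)^2\le\frac4p\sum_k\Big[E\frac{S_k}T+E\min\Big\{1,\frac{S_k(y)}T\Big\}\Big].\tag{19}$$
By the bound on the number of neighbors, the first terms contribute at most $4\log p/s$.

For the second terms, let $y_\pm$ have the law of $\beta_k+X_k$ given the event
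$$\{\pm\beta_k\ge b_0,\ \pm(\beta_k+X_k)\ge\tau\}.$$
Each of these two events has probability at least $D/(2p)$. By the monotone likelihood ratio of normal shifts, both $y_+$ and $-y_-$ stochastically dominate $|y|$. So we can couple them, independently of $(\beta,X)$, with $y_-\le y\le y_+$.

Then $S_k(y)\le S_k(y_-)+S_k(y_+)$. Also $T(y_\pm)\le T+S_k(y_\pm)$. Hence
$$E\min\Big\{1,\frac{S_k(y)}T\Big\}\le2\sum_\pm E\frac{S_k(y_\pm)}{T(y_\pm)}\le\frac{4p}D\,E\Big[1\{\beta_k\ne0\}\frac{S_k}T\Big].$$
Finally,
$$\sum_k1\{\beta_k\ne0\}S_k=\sum_{j\in\mathcal L}m_jI_j\le T\max_{j\in\mathcal L}m_j.$$
By (18), the second terms in (19) contribute at most $16e\log p/D$. Since $D\le s$, the theorem follows. $\square$

**Proof of Corollary 1:** Parts (a) and (c) follow from Theorem 1 and $p\hat t=\alpha R(\hat t)$. The FDR statement follows by bounded convergence.

In (b), the threshold is at least $\hat t$. By (2), the FDP is $\alpha p_0/(p\hat\pi_0)+o_P(1)$. By (17),
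$$\#\{j:P_j>1/2\}\ge p_0-V(1/2)=p_0/2+o_P(p).$$
Thus $\hat\pi_0\ge p_0/p-o_P(1)$, which gives the claim because $\hat\pi_0\ge\alpha$. $\square$

**Proof of Theorem 3:** Condition on $\gamma$ and on the variables in (C1). Regressing $g_i$ on $Y_i$ gives
$$Z=\Sigma\gamma\,\|Y\|_2/v+X',\qquad X'\sim N(0,\Sigma-\Sigma\gamma\gamma^T\Sigma/v).$$
With an independent $\zeta$, put $X=X'+\Sigma\gamma\,\zeta/\sqrt v$. Its conditional law is $N(0,\Sigma)$, so it is independent of the conditioning variables. We now have
$$Z=X+c\mu,\qquad c=\frac{\|Y\|_2/\sqrt v-\zeta}{\sqrt{nv}}.$$
Since $\|Y\|_2^2/v\sim\chi^2_n$, we get $P(c\ge1)\to1$.

Apply Theorem 1 at level $\alpha/3$ to $\tilde Z=X+\mu$. Denote its threshold by $\tilde t$, and mark its counts with a tilde. On $\{c\ge1\}$ we have $V=\tilde V$ and $V^\pm\le\tilde V^\pm$. Moreover, each correctly signed discovery of $\tilde Z$ is a discovery of $Z$. Thus
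$$R(\tilde t)\ge\tilde R(\tilde t)-\tilde V^\pm(\tilde t)\ge p\tilde t\,\{3/\alpha-1-o_P(1)\}.$$
With probability tending to one, this is at least $p\tilde t/\alpha$, so that $\hat t\ge\tilde t$. Hence (2) passes from $\tilde Z$ to $Z$, and Corollary 1(a) follows as before. $\square$

## References

Benjamini, Y. & Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B* 57, 289–300.

Benjamini, Y. & Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Benjamini, Y. & Yekutieli, D. (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.* 100, 71–81.

Bollobás, B. (1986). *Combinatorics*. Cambridge University Press.

Brzyski, D. et al. (2017). Controlling the rate of GWAS false discoveries. *Genetics* 205, 61–75.

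Bulik-Sullivan, B. et al. (2015). LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics* 47, 291–295.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* 3, 534–545.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102, 93–103.

Fan, J. & Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *J. R. Statist. Soc. B* 79, 1143–1164.

Fan, J., Han, X. & Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107, 1019–1035.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21, 364–379.

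Han, X., Gu, W. & Fan, J. (2010). Control of the false discovery rate under arbitrary covariance dependence. arXiv:1012.4397.

Kleitman, D. J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Adv. Math.* 5, 155–157.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Liu, W. & Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Owen, A. B. (2005). Variance of the number of false discoveries. *J. R. Statist. Soc. B* 67, 411–426.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Sabatti, C., Service, S. & Freimer, N. (2003). False discovery rate in linkage and association genome screens for complex disorders. *Genetics* 164, 829–833.

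Schwartzman, A. & Lin, X. (2011). The effect of correlation in false discovery rate estimation. *Biometrika* 98, 199–214.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Statist. Soc. B* 64, 479–498.

Storey, J. D., Taylor, J. E. & Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Statist. Soc. B* 66, 187–205.

Sun, L. (2026). Why the Benjamini–Hochberg procedure tolerates correlated noise, and when it does not. arXiv:2611.35461.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
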